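# Window knockoffs with applications to domain selection for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional knockoffs exchange whole curves, so they can only tell which curves matter. We ask whether pieces of a curve can be exchanged, so that time windows are selected with finite-sample control of the false discovery rate (FDR). For a stationary periodic Gaussian curve with decreasing eigenvalues $\omega_l$, nontrivial window knockoffs exist if and only if $\sum_l l^{-2}\log(1/\omega_l)<\infty$. For Matérn curves of every smoothness and every partition, a single knockoff attains in all windows at once half of the largest covariance of displacement that is possible in one window alone. The constant $1/2$ is sharp. A universal constant persists for all spectra that are concave on a log–log plot, but not for all decreasing spectra. In scalar-on-function linear regression with polynomially decaying eigenvalues, we find the finest resolution available to any FDR-controlling procedure, with its exact constant, and show that window knockoffs attain it.

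## 1 Introduction

When a response depends on a curve, one often wants to know which parts of the curve are responsible. A fine partition of the domain produces many hypotheses, which makes the false discovery rate (FDR) of Benjamini and Hochberg (1995) a natural error criterion.

The knockoff filter (Barber and Candès, 2015; Candès et al., 2018) controls the FDR in finite samples by comparing each covariate with a synthetic copy. It extends to groups of variables (Dai and Barber, 2016) and to genomic segments at several resolutions (Sesia et al., 2020). Its power depends on how far the copies can be moved from the originals. Liu and Rigollet (2019) proposed moving each variable by its full conditional variance, and proved this feasible for tree-structured or diagonally dominant precision matrices. Li and Fithian (2021) showed that other dependence structures defeat every fixed-X knockoff filter.

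Qiao, Long and Li (2024) carried knockoffs over to functional data, with whole curves as the units of selection. Selection within a curve has been approached through locally sparse estimation (James et al., 2009; Lin et al., 2017), Bayesian modelling (Zhu et al., 2026) and FDR adjustment of pointwise tests (Olsen et al., 2021). These methods do not provide finite-sample FDR control for the hypothesis that a window is irrelevant given the rest of the curve. Such hypotheses cannot be tested without strong assumptions, even for Gaussian data (Lundborg et al., 2022). We make the model-X assumption that the law of the curve is known.

Our question is whether functional knockoffs can exchange pieces of a curve, and how short the pieces can be. Adjacent pieces of a continuous curve share an endpoint, so their canonical correlation is one. This violates the spectral condition of Qiao et al. (2024), and the trivial knockoff $\widetilde X=X$ solves their optimization problem (Remark 1).

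We make three contributions. First, we determine when nontrivial window knockoffs exist, by reducing the question to classical results on quasi-analytic functions.

Second, we show that exchanging all windows simultaneously costs only a universal factor, whatever their number, their lengths and the smoothness of the curve. This is our main result. It yields the knockoffs of Liu and Rigollet (2019) for all Matérn curves, which in general have no Markov structure. It also extends to any number of dependent curves under the correlation condition of Qiao et al. (2024).

Third, we find the resolution limit for scalar-on-function linear regression (SFLR) under FDR control. Window knockoffs attain it with the exact constant under polynomial eigenvalue decay, and in order under stretched exponential decay. The lower bounds apply to all procedures.

Section 2 introduces the framework, Section 3 treats the construction and Section 4 treats SFLR. The proofs are in the Supplementary Material.

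**Notation.** Let $[m]=\{1,\dots,m\}$ and $\mathbb T=\mathbb R/\mathbb Z$. We regard $p$ periodic curves as one function on the disjoint union $\mathcal U$ of $p$ copies of $\mathbb T$. The inner product and norm of $L_2(\mathcal U)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. On $\mathbb T$, let $\hat h(l)=\int h(t)e^{-2\pi \mathrm ilt}dt$. A covariance operator $K$ has reproducing kernel Hilbert space $\mathcal H_K$ with norm $\|\cdot\|_K$. We use two standard facts (Aronszajn, 1950; Bogachev, 1998).

**(F1)** The functions $Kg$ are dense in $\mathcal H_K$, and $\langle Kg,h\rangle_K=\langle g,h\rangle$. If $Z$ is centered Gaussian with covariance $K$, each $h\in\mathcal H_K$ defines a variable $Z[h]$, jointly Gaussian with $Z$, with variance $\|h\|_K^2$ and $\mathrm{Cov}(Z[h],\langle g,Z\rangle)=\langle g,h\rangle$. It can be taken to be an odd measurable function of $Z$.

**(F2)** If $K\preceq cK'$, then $\mathcal H_K\subseteq\mathcal H_{K'}$ and $\|h\|_{K'}^2\le c\|h\|_K^2$. Restricting the kernel and the function to a subdomain does not increase the norm.

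## 2 Window knockoffs selection framework

### 2.1 Definition

Let $X$ be a centered Gaussian process on $\mathcal U$ with continuous paths and known covariance $\Sigma$, and write $\mathcal H=\mathcal H_\Sigma$. A *partition* leaves each circle whole or cuts it into at least two open arcs. The resulting sets $I_1,\dots,I_m$ are the *windows*. Window $j$ is null if the response $Y$ is independent of $X$ on $I_j$, given $X$ off $I_j$. With $S$ the set of nonnull windows and $\widehat S$ the selected set,
$$\mathrm{FDR}=\mathbb E\big[|\widehat S\setminus S|/(|\widehat S|\vee1)\big].$$

**Definition 1.** A random function $\widetilde X$ is a *window knockoff* if (i) for every $j$, exchanging $X$ and $\widetilde X$ on $I_j$ preserves their joint law, and (ii) $\widetilde X$ is independent of $Y$ given $X$.

When no circle is cut, this is the definition of Qiao et al. (2024). Put
$$M=(X+\widetilde X)/2,\qquad \Delta_j=(X-\widetilde X)1_{I_j}/2 .$$
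Exchanging window $j$ changes the sign of $\Delta_j$ and fixes $M$ and the other $\Delta_i$.

For an open set $O$, let $\mathcal H(O)=\{h\in\mathcal H:h=0\text{ off }O\}$, with orthogonal projection $P_O$. This space is the orthogonal complement of $\{\Sigma(t,\cdot):t\notin O\}$, so
$$\mathrm{Var}(\langle g,X\rangle\mid X\text{ off }O)=\|P_O\Sigma g\|_{\mathcal H}^2=\sup\{\langle g,h\rangle^2:h\in\mathcal H(O),\ \|h\|_{\mathcal H}\le1\}.\tag{1}$$
Write $\mathcal H_j$ and $P_j$ when $O=I_j$. Let $V_j$ be the conditional covariance of $X$ given $X$ off $I_j$. Its reproducing kernel Hilbert space is $\mathcal H_j$.

**Definition 2.** A window knockoff has *efficiency* $\gamma$ if $\mathrm{Cov}(\Delta_j)\succeq\gamma V_j$ for every $j$.

Theorem 2 shows that $\mathrm{Cov}(\Delta_j)\preceq V_j$ always holds. For one window, equality is attained by reflecting $X$ on $I_j$ about its conditional mean. Efficiency thus measures what remains when all windows are treated together. It is governed by
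$$\Lambda=\Big\|\sum_jP_j\Big\|_{\mathcal H\to\mathcal H}=\sup_{u_j\in\mathcal H_j}\frac{\|\sum_ju_j\|_{\mathcal H}^2}{\sum_j\|u_j\|_{\mathcal H}^2}.\tag{2}$$
The two expressions are $\|JJ^*\|$ and $\|J\|^2$ for the map $J:(u_j)\mapsto\sum_ju_j$. Unless every $\mathcal H_j$ is trivial, $1\le\Lambda\le m$.

**Example 1.** Let $\gamma>0$ and $\gamma\Lambda\le1$. By (1), the operator $\Sigma_M=\Sigma-\gamma\sum_jV_j$ satisfies
$$(1-\gamma\Lambda)\Sigma\preceq\Sigma_M\preceq\Sigma.\tag{3}$$
Take independent centered Gaussian $M,\Delta_1,\dots,\Delta_m$ with covariances $\Sigma_M,\gamma V_1,\dots,\gamma V_m$. The pair $(M+\sum_j\Delta_j,\ M-\sum_j\Delta_j)$ satisfies Definition 1(i), and its first component has the law of $X$. Drawing $\widetilde X$ from the conditional law of the second component, without using $Y$, gives a window knockoff of efficiency $\gamma$.

### 2.2 Feature statistics

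We observe $n$ independent copies $(X_i,Y_i)$ and draw their knockoffs independently. Let $W_1,\dots,W_m$ be statistics such that exchanging window $j$ in all observations changes the sign of $W_j$ and fixes the others. For a fixed $q\in(0,1)$, the knockoff+ filter selects $\widehat S=\{j:W_j\ge T\}$. Here $T$ is the smallest nonzero $t\in\{|W_j|\}$ with
$$1+|\{j:W_j\le-t\}|\le q\,|\{j:W_j\ge t\}|,\tag{4}$$
and $T=\infty$ if there is none. The usual guarantee carries over.

**Theorem 1.** *For every $n$ and every law of $Y$ given $X$, the filter satisfies $\mathrm{FDR}\le q$.*

For power we use Example 1 with $\gamma\Lambda<1$, together with functions $u_j\in\mathcal H_j$ satisfying $\|u_j\|_{\mathcal H}=1$. By (3) and (F2), $\rho_j=1/\|u_j\|_{\Sigma_M}$ lies in $[\sqrt{1-\gamma\Lambda},1]$. With $\mathbf Y=(Y_1,\dots,Y_n)$ and Euclidean norm $|\mathbf Y|$, define
$$A_j=\frac{\rho_j}{|\mathbf Y|}\sum_iY_i\,M_i[u_j],\qquad B_j=\frac{\sqrt\gamma}{|\mathbf Y|}\sum_iY_i\,\Delta_{ij}[u_j],\qquad W_j=A_j\,\mathrm{sign}(B_j).\tag{5}$$
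These statistics have the required sign property. Using sums to rank hypotheses and differences to confirm them follows the fixed-X formulation of Li and Fithian (2021).

## 3 Constructing window knockoffs

### 3.1 Existence

The first result covers all window knockoffs, whether or not they are jointly Gaussian with $X$.

**Theorem 2.** *Every window knockoff satisfies $\mathrm{Cov}(\Delta_j)\preceq V_j$ for all $j$. If some $\mathcal H_j$ is nontrivial, the largest attainable efficiency is $1/\Lambda$.*

**Remark 1.** Qiao et al. (2024) choose $Q_j=2\,\mathrm{Cov}(\Delta_j)=\Sigma_{jj}^{1/2}R_j\Sigma_{jj}^{1/2}$ to minimize the sum of the operator norms of $\mathrm{Id}-R_j$. Here $\Sigma_{jj}$ is the covariance of the $j$th unit. Suppose that this unit is an arc with an endpoint $t$ at which $\mathrm{Var}\,X(t)>0$. A norm below one would give $r\Sigma_{jj}\preceq Q_j\preceq2V_j$ for some $r>0$. This is impossible, since the kernels are continuous and $V_j(t,t)=0$. Hence $R_j=0$ is optimal for their program.

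**Condition 1.** $p=1$, $m\ge2$ and $\Sigma(s,t)=\sum_{l\in\mathbb Z}\omega_le^{2\pi \mathrm il(s-t)}$ with $\omega_l=\omega_{-l}>0$.

Under Condition 1, the Karhunen–Loève basis is the Fourier basis and $\|h\|_{\mathcal H}^2=\sum_l|\hat h(l)|^2/\omega_l$.

**Theorem 3.** *Assume Condition 1 with $\omega_1\ge\omega_2\ge\cdots$, and consider*
$$\sum_{l\ge1}l^{-2}\log(1/\omega_l).\tag{6}$$
*(i) If (6) diverges, then for every partition the only window knockoff is $\widetilde X=X$.*

*(ii) If (6) converges, then every partition admits a window knockoff with $\mathrm{Var}\langle g,X-\widetilde X\rangle>0$ for all $g\ne0$.*

For $\omega_l=\exp(-|l|^\nu)$, nontrivial window knockoffs therefore exist exactly when $\nu<1$.

### 3.2 Efficiency

The bound $\Lambda\le m$ guarantees only efficiency $1/m$. Our main theorem removes the dependence on the partition.

**Theorem 4.** *Assume Condition 1.*

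*(i) Suppose that, for a positive measure $\vartheta$ on $[0,\infty)^2$ and with $0^0=1$,*
$$1/\omega_l=\int(\kappa^2+l^2)^s\,\vartheta(d\kappa,ds).\tag{7}$$
*Then $\Lambda\le2$ for every partition, so efficiency $1/2$ is attainable.*

*(ii) Suppose that $\omega_0\ge\omega_1\ge\cdots$ and that $\log\omega_l$ is a concave function of $\log l$ for $l\ge1$. Then $\Lambda\le25$ for every partition.*

Class (7) contains the Matérn spectra $\omega_l\propto(\kappa^2+l^2)^{-s}$, $s>1/2$. Expanding the exponential shows that it also contains $\omega_l=\exp(-|l|^\nu)$. We have not optimized the constant in (ii).

**Remark 2.** With $\gamma=1/2$, Example 1 has $Q_j=V_j$, the choice of Liu and Rigollet (2019). On each window, $X-\widetilde X$ then has the law it would have if that window alone were redrawn from its conditional distribution.

For Sobolev norms of order at most one, inequalities of the form (2) are known in boundary element analysis (von Petersdorff, 1989; Ainsworth et al., 1999). Theorem 4 rests on the observation that one constant serves all orders. It therefore survives mixing over orders, which reaches spectra of arbitrarily fast decay.

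**Theorem 5.** *(i) For the partition into two half circles and $\omega_l=(1+l^2)^{-s}$, we have $\Lambda\to2$ as $s\downarrow1/2$.*

*(ii) For the partition into $m\ge2$ equal arcs, the supremum of $\Lambda$ over spectra with $\omega_0>\omega_1>\cdots$ equals $m$.*

Thus the efficiency $1/2$ is sharp for the Matérn family. Monotonicity of the spectrum alone gives nothing beyond the trivial bound.

### 3.3 Multivariate functional data

Now let $p$ be arbitrary, and let $\Sigma^{(r)}$ be the covariance of the $r$th curve, which need not be stationary.

**Corollary 1.** *Let $K_1,\dots,K_p$ be covariances as in Theorem 4(i). Suppose that $\Sigma^{(r)}\preceq K_r$ for all $r$ and $\Sigma\succeq\underline\mu\,\mathrm{diag}(K_1,\dots,K_p)$ for some $\underline\mu>0$. Then $\Lambda\le2/\underline\mu$ for every partition. For covariances as in Theorem 4(ii), the bound is $25/\underline\mu$.*

When $K_r=\Sigma^{(r)}$, the hypothesis says that the correlation operator matrix of the whole curves is bounded below by $\underline\mu$. This is the property on which Qiao et al. (2024) base their construction.

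## 4 Applications

Assume Condition 1, take $I_j=((j-1)/m,\,j/m)$, and consider the SFLR model
$$Y_i=\langle\beta,X_i\rangle+\varepsilon_i,\qquad\varepsilon_i\sim\mathcal N(0,\sigma^2),\qquad\sigma>0,\qquad\mathrm{Var}(Y_i)\le1,\tag{8}$$
with $\beta\in L_2(\mathbb T)$ and $\varepsilon_i$ independent of $X_i$. The last constraint fixes the scale of the response.

In this section $S=\{j:\beta1_{I_j}\ne0\}$. Windows outside $S$ are null in the sense of Section 2, so Theorem 1 applies. For $a>0$, define
$$S_a=\{j:\beta\ge a\text{ a.e. on }I_j,\ \text{ or }\ \beta\le-a\text{ a.e. on }I_j\},\qquad\mathrm{Power}=\mathbb E\big[|\widehat S\cap S_a|/|S_a|\big].$$
A *procedure* is any selection rule, possibly randomized, that may use knowledge of $\Sigma$.

### 4.1 SFLR with polynomially decaying eigenvalues

Let $\mathcal B(a,k)$ be the class of models (8) with $|S_a|\ge k$ and $|S|\le k\log(m/k)$.

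**Condition 2.** The spectrum is fixed, and $\omega_l\sim c|2\pi l|^{-\alpha}$ for some $c>0$ and $\alpha>1$. As $n\to\infty$, we have $k\to\infty$, $m/k\to\infty$ and $a=O(1)$.

By Corollary 1 with $p=1$, the supremum $\Lambda^*$ of $\Lambda$ over all partitions is finite. Set
$$\tau_\alpha=\frac{\Gamma(\alpha/2+1)^2}{\Gamma(\alpha+1)\Gamma(\alpha+2)},\qquad \mathcal R_n=\frac{c\,\tau_\alpha\,na^2}{2m^{\alpha+1}\log(m/k)}.$$

**Theorem 6.** *Assume Conditions 1 and 2.*

*(i) Suppose that $\liminf\mathcal R_n>1$. Fix $\gamma\in(0,1/\Lambda^*)$ with $(1-\gamma\Lambda^*)\liminf\mathcal R_n>1$, and take $u_j(t)\propto\{(mt-j+1)(j-mt)\}^{\alpha/2}$ on $I_j$. Then the filter with statistics (5) satisfies $\inf_{\mathcal B(a,k)}\mathrm{Power}\to1$.*

*(ii) Suppose that $\limsup\mathcal R_n<1$. Then every procedure with $\mathrm{FDR}\le q$ on $\mathcal B(a,k)$ satisfies $\inf_{\mathcal B(a,k)}\mathrm{Power}\le q+o(1)$.*

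Power $q$ is trivial, since one can select everything with probability $q$. The critical window length therefore solves
$$\frac1m=\left\{\frac{2\log(m/k)}{c\,\tau_\alpha\,na^2}\right\}^{1/(\alpha+1)}.$$
For a locally Brownian curve, $\alpha=2$ and $c=1$, and the right side is $\{24\log(m/k)/(na^2)\}^{1/3}$.

**Remark 3.** The factor $2\log(m/k)$ is the known boundary for sparse Gaussian sequences (Arias-Castro and Chen, 2017; Abraham et al., 2024). Theorem 6 identifies $c\tau_\alpha m^{-\alpha-1}$ as the information that one observation carries about one window. It also shows that validity for every law of $Y$ given $X$ costs nothing to first order.

The slopes used in (ii) spill into a bounded number of neighbors of each planted window, which is why the class allows $|S|>|S_a|$. We do not claim the same constant for the smaller class with $S=S_a$.

### 4.2 SFLR with rapidly decaying eigenvalues

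Call a procedure *valid* if $\mathrm{FDR}\le q$ in all models (8).

**Theorem 7.** *Assume Condition 1. For $\omega_l=\exp(-|l|^\nu)$ with $0<\nu<1$, there are $c_1,c_2>0$, depending only on $\nu$, such that (i) and (ii) hold.*

*(i) Let $a$ be fixed and $m\le c_1(\log n)^{(1-\nu)/\nu}$. With $\gamma=1/4$ and suitable $u_j$, the filter with statistics (5) satisfies $\mathbb P(S_a\subseteq\widehat S)\to1$, uniformly over models with $|S_a|\ge1/q$.*

*(ii) If $n\ge3$ and $m\ge c_2(\log n)^{(1-\nu)/\nu}$, every valid procedure satisfies $\mathbb P(\widehat S\ne\emptyset)\le2q+\|\beta\|/(\sigma\sqrt n)$ in every model.*

*(iii) If instead the spectrum is as in Theorem 3(i), every valid procedure satisfies $\mathbb P(\widehat S\ne\emptyset)\le qm/(m-1)$ in every model and for every $n$.*

Thus, when window knockoffs do not exist, no other valid method can select windows either.

---

# Supplementary material

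## A Technical proofs

### A.1 Proof of Theorem 1

The argument is that of Candès et al. (2018). If $j$ is null, the law of $Y$ given $(X,\widetilde X)$ depends only on $X$ off $I_j$, which exchanging window $j$ does not alter. By Definition 1(i), the exchange preserves the law of $(X,\widetilde X,Y)$.

The law of $(W_1,\dots,W_m)$ is therefore invariant under sign changes of null coordinates. Hence the signs of the nonzero null statistics are independent fair coins, given all magnitudes and the nonnull signs. Under this property the knockoff+ filter has $\mathrm{FDR}\le q$ (Candès et al., 2018, Theorem 3.4). ∎

### A.2 Proof of Theorem 2

The function $X'=X-2\Delta_j$ has the law of $X$ and agrees with $X$ off $I_j$. Write $\mathbb E(\langle g,X\rangle\mid X\text{ off }I_j)=f(X)$, where $f$ depends only on values off $I_j$. Then
$$2\langle g,\Delta_j\rangle=\{\langle g,X\rangle-f(X)\}-\{\langle g,X'\rangle-f(X')\}.$$
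Each bracket has variance $\langle g,V_jg\rangle$, so the triangle inequality gives $\mathrm{Cov}(\Delta_j)\preceq V_j$.

By sign symmetry, $M,\Delta_1,\dots,\Delta_m$ are uncorrelated. Their sum is $X$, so efficiency $\gamma$ implies $\Sigma\succeq\gamma\sum_jV_j$. By (1), this says $\|h\|_{\mathcal H}^2\ge\gamma\sum_j\|P_jh\|_{\mathcal H}^2$ for all $h=\Sigma g$. These functions are dense, so $\gamma\Lambda\le1$. Example 1 attains equality. ∎

### A.3 Proof of Theorem 3

The next two lemmas assume the hypotheses of the theorem.

**Lemma A1.** *If (6) diverges and $h\in\mathcal H$ vanishes on an arc, then $h=0$.*

*Proof.* We use Levinson's theorem (Koosis, 1988, Chapter VII). It states that a finite complex measure $\mu$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and $\int_1^\infty x^{-2}\log|\mu|([x,\infty))\,dx=-\infty$.

Let $\phi$ be the uniform density on $[-\epsilon,\epsilon]$. For small $\epsilon$, the function $h*\phi$ vanishes on an arc. By Cauchy–Schwarz, the finite measure $\mu=\sum_l\hat h(l)\hat\phi(l)\delta_l$ satisfies
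$$|\mu|([x,\infty))\le\omega_{\lceil x\rceil}^{1/2}\|h\|_{\mathcal H}\|\phi\|,\qquad x\ge1.$$
The theorem gives $h*\phi=0$. Now let $\epsilon\to0$. ∎

The next lemma is the construction of Ingham (1934). Put $n_i=\lceil\log(2^{i+1}\omega_{2^{i+1}}^{-1/2})\rceil$ and $\epsilon_r=\sum_{i\ge r}n_i2^{-i}$.

**Lemma A2.** *If (6) converges, then $\epsilon_r\to0$. For all large $r$ there is a probability density $h_r$ supported in $[-\epsilon_r,\epsilon_r]$ with $\|h_r\|_{\mathcal H}^2\le4+\sum_{|l|<2^r}\omega_l^{-1}$.*

*Proof.* The $n_i$ are positive for large $i$. Grouping (6) dyadically and using monotonicity gives $\sum_in_i2^{-i}<\infty$.

Let $h_r$ be the density of a sum of independent variables, of which $n_i$ are uniform on $[-2^{-i},2^{-i}]$ for each $i\ge r$. If $i\ge r$ and $2^i\le|l|<2^{i+1}$, then
$$|\hat h_r(l)|\le(2\pi)^{-n_i}\le\omega_l^{1/2}/|l|.$$
For the remaining $l$, use $|\hat h_r(l)|\le1$. ∎

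*Proof of Theorem 3.* In case (i), Lemma A1 gives $\mathcal H_j=\{0\}$ and $V_j=0$. Theorem 2 then gives $\Delta_j=0$ for all $j$.

In case (ii), let $f\in L_2$ have compact support in $I_j$. Then $f*h_r\in\mathcal H_j$ for large $r$, and $f*h_r\to f$ in $L_2$. Thus $\mathcal H_j$ is dense in $L_2(I_j)$. By (1), $\langle g,V_jg\rangle>0$ whenever $g1_{I_j}\ne0$. Example 1 with $\gamma=1/m$ has $\mathrm{Var}\langle g,X-\widetilde X\rangle=4\gamma\sum_j\langle g,V_jg\rangle$, which is positive for $g\ne0$. ∎

### A.4 Proof of Theorem 4

Fix a partition. For an even sequence $w\ge0$, put $\mathcal E_w(u)=\sum_lw_l|\hat u(l)|^2\in[0,\infty]$. Let $\mathcal C$ be the set of such $w$ for which
$$\mathcal E_w\Big(\sum_ju_j\Big)\le2\sum_j\mathcal E_w(u_j)\quad\text{whenever each }u_j\in L_2\text{ vanishes off }I_j.\tag{S.1}$$
By Tonelli's theorem, $\mathcal C$ is closed under integration against positive measures.

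**Lemma A3.** *For all $\kappa,s\ge0$, the sequences $(\kappa^2+l^2)^s$ and $|l|^s1_{l\ne0}$ belong to $\mathcal C$.*

*Proof.* Constants belong to $\mathcal C$ because the $u_j$ are orthogonal in $L_2$. For $w_l=1-\cos(2\pi lt)$,
$$\mathcal E_w(u)=\tfrac12\int|u(x+t)-u(x)|^2dx.$$
For each $x$, at most two of the differences $u_j(x+t)-u_j(x)$ are nonzero. Cauchy–Schwarz therefore gives (S.1).

Averaging over a uniform $t$ or a Gaussian $t$ shows that $1_{l\ne0}$ and $1-e^{-rl^2}$ belong to $\mathcal C$. For $0<s<1$, so does
$$(\kappa^2+l^2)^s=\kappa^{2s}+\frac{s}{\Gamma(1-s)}\int_0^\infty(1-e^{-rl^2})e^{-r\kappa^2}r^{-1-s}dr.$$

Next let $w\in\mathcal C$ with $\inf_{l\ne0}w_l>0$. If $\mathcal E_{l^2w}(u_j)<\infty$, then $u_j'$ lies in $L_2$ and vanishes a.e. off $I_j$. Since $\mathcal E_{l^2w}(u)=\mathcal E_w(u')/(4\pi^2)$, applying (S.1) to the derivatives gives $l^2w\in\mathcal C$. Hence $(\kappa^2+l^2)w\in\mathcal C$. Iterating this step covers all exponents. ∎

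*Proof of Theorem 4.* Put $w_l=1/\omega_l$. Part (i) follows from Lemma A3, which gives $w\in\mathcal C$.

For (ii), we compare $w$ with sums of powers. Let $\varphi$ be the piecewise linear function on $[0,\infty)$ with $\varphi(\log l)=\log w_l$. It is convex and nondecreasing. Let $L_i\le\varphi$ be the affine function that agrees with $\varphi$ on $[\log i,\log(i+1)]$. The set
$$J_i=\{x\ge0:\varphi(x)-L_i(x)\le\log2\}$$
is a closed interval containing $x_i=\log i$.

Fix $N$, and choose a minimal subfamily $\{J_i:i\in G\}$ of $J_1,\dots,J_N$ with the same union. Order it by left endpoints. By minimality, the intervals in odd positions are pairwise disjoint, and so are those in even positions.

Consider one of these two disjoint families, and let $J_i$ lie to the left of $J_{i'}$ in it. The affine function $L_{i'}-L_i$ is below $-\log2$ at $x_i$ and above $\log2$ at $x_{i'}$. It is thus below $-\log2$ on $[0,x_i]$ and above $\log2$ on $[x_{i'},\infty)$.

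Now fix $x$, and split the family according to whether $x_i\le x$ or $x_i>x$. In each part, the terms $e^{L_i(x)}$ decrease by a factor of at least two as $x_i$ moves away from $x$. Both leading terms are at most $e^{\varphi(x)}$. At most one of them exceeds $e^{\varphi(x)}/2$, since $x$ lies in at most one interval. The sum over the family is therefore at most $3e^{\varphi(x)}$.

It follows that $F_l=1_{l\ne0}\sum_{i\in G}e^{L_i(\log|l|)}$ satisfies $F_l\le6w_l$ for all $l$. Also $F_l\ge w_l/2$ for $1\le|l|\le N$, because the intervals cover $\log|l|$. The slopes of the $L_i$ are nonnegative, so $F\in\mathcal C$ by Lemma A3. For $u=\sum_ju_j$ with $u_j\in\mathcal H_j$,
$$\sum_{1\le|l|\le N}w_l|\hat u(l)|^2\le2\mathcal E_F(u)\le4\sum_j\mathcal E_F(u_j)\le24\sum_j\|u_j\|_{\mathcal H}^2.$$
Since $w_0=\min_lw_l$, we also have
$$w_0|\hat u(0)|^2\le w_0\|u\|^2=w_0\sum_j\|u_j\|^2\le\sum_j\|u_j\|_{\mathcal H}^2.$$
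Adding the two bounds and letting $N\to\infty$ gives $\Lambda\le25$. ∎

### A.5 Proof of Theorem 5

(i) Let $u_1$ be the convolution of $1_{[\epsilon/2,\,1/2-\epsilon/2]}$ with the uniform density on $[-\epsilon/2,\epsilon/2]$, and let $u_2=-u_1(\cdot-1/2)$. For $l\ne0$,
$$|\hat u_1(l)|=\frac{|\sin\{\pi l(1/2-\epsilon)\}\sin(\pi l\epsilon)|}{\pi^2l^2\epsilon}.$$
Let $O_s$ and $E_s$ be the sums of $(1+l^2)^s|\hat u_1(l)|^2$ over odd and even $l$, respectively. The ratio in (2) equals $2O_s/(O_s+E_s)$.

For odd $l$ with $|l|\le1/(4\epsilon)$, we have $|\hat u_1(l)|\gtrsim1/|l|$. For even $l\ne0$, we have $|\hat u_1(l)|\le\min\{\epsilon,1/(l^2\epsilon)\}$. Hence $O_{1/2}\gtrsim\log(1/\epsilon)$ and $E_{1/2}=O(1)$.

For fixed $\epsilon$, both sums are continuous in $s\in[1/2,1]$. Letting $s\downarrow1/2$ and then $\epsilon\to0$ gives $\liminf\Lambda\ge2$. Theorem 4(i) gives the reverse inequality.

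(ii) Rotate so that $I_1=(-1/(2m),1/(2m))$, and put $b=\cos(\pi/m)$. Let $N$ be a multiple of $m$, let $\eta=\{(1+b)/2\}^N$, and let $T_N$ be the Chebyshev polynomial. Define
$$f(t)=\eta\,T_N\Big(\frac{2\cos2\pi t+1-b}{1+b}\Big).$$
This function equals $\cos(2\pi Nt)$ plus a trigonometric polynomial of degree below $N$. Off $I_1$, the argument of $T_N$ lies in $[-1,1]$, so $|f|\le\eta$ there.

Choose $u_1\in C_c^\infty(I_1)$ with $\|u_1-f\|\le2\eta$, and let the $u_j$ be its translates by multiples of $1/m$. Let $\Pi$ be the projection onto frequencies $|l|\ge N$. Since $m$ divides $N$, every $j$ satisfies $\|\Pi u_j-\cos(2\pi N\cdot)\|\le2\eta$.

Take $1/\omega_l=1_{|l|\ge N}+\epsilon(1+l^2)$. As $\epsilon\to0$, the ratio in (2) tends to
$$\frac{\|\sum_j\Pi u_j\|^2}{\sum_j\|\Pi u_j\|^2}\ge m\Big(\frac{2^{-1/2}-2\eta}{2^{-1/2}+2\eta}\Big)^2,$$
provided $N$ is large. The right side tends to $m$ as $N\to\infty$. ∎

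### A.6 Proof of Corollary 1

Let $K=\mathrm{diag}(K_1,\dots,K_p)$. Each $u_j\in\mathcal H_j$ is supported on one circle, say the $r$th. Restricting to that circle and using $\Sigma^{(r)}\preceq K_r$, we get $\|u_j\|_K\le\|u_j\|_{\mathcal H}$ from (F2). Applying (F2) again, and then Theorem 4(i) on each circle, gives
$$\Big\|\sum_ju_j\Big\|_{\mathcal H}^2\le\frac1{\underline\mu}\Big\|\sum_ju_j\Big\|_K^2\le\frac2{\underline\mu}\sum_j\|u_j\|_K^2\le\frac2{\underline\mu}\sum_j\|u_j\|_{\mathcal H}^2.$$
The same argument applies with $25$ in place of $2$. ∎

### A.7 Proof of Theorem 6

We first bound the tails of the statistics (5). Let $\bar\Phi$ be the standard normal tail function, and let $\chi_n$ have the chi distribution with $n$ degrees of freedom.

**Lemma A4.** *In model (8), the following hold for all $x,\epsilon>0$.*

*(a) If $j\notin S$, then $\mathbb P(W_j\le-x)\le2\bar\Phi(x)$.*

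*(b) For every $j$, $\mathbb P(W_j\le-x)\le2e^{-\gamma x^2/8}$.*

*(c) If $\sqrt{n(1-\gamma\Lambda)}\,|\langle\beta,u_j\rangle|\ge(1+2\epsilon)x$, then*
$$\mathbb P(W_j<x)\le\mathbb P\Big(\frac{\chi_n}{\sqrt n}<\frac{1+\epsilon}{1+2\epsilon}\Big)+e^{-\epsilon^2x^2/2}+e^{-\gamma x^2/2}.$$

*Proof.* Replacing $u_j$ by $-u_j$ leaves $W_j$ unchanged, so assume $\theta=\langle\beta,u_j\rangle/\mathrm{sd}(Y)\ge0$. By (F1), the variables $\rho_jM[u_j]$ and $\sqrt\gamma\,\Delta_j[u_j]$ are standard normal and jointly Gaussian with $Y$. Their correlations with $Y$ are $\rho_j\theta$ and $\sqrt\gamma\,\theta$.

Put $\chi_n=|\mathbf Y|/\mathrm{sd}(Y)$ and $\mu=\theta\chi_n$. Given $\mathbf Y$, the variables $A_j$ and $B_j$ are normal with means $\rho_j\mu$ and $\sqrt\gamma\,\mu$ and variances at most one. If $j\notin S$, then $\theta=0$, which gives (a).

The event $W_j\le-x$ requires either $A_j\le-x$, or both $A_j\ge x$ and $B_j<0$. The first has conditional probability at most $e^{-x^2/2}$. The second has conditional probability at most $e^{-x^2/8}$ if $\mu\le x/2$, and at most $e^{-\gamma x^2/8}$ otherwise. Since $\gamma<1$, this gives (b).

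In (c), outside the stated event for $\chi_n$ we have $\mu\ge\rho_j\mu\ge(1+\epsilon)x$. The last two terms then bound the probabilities of $A_j<x$ and $B_j\le0$. ∎

The next lemma computes the information in one window from both sides. Put $s=\alpha/2$ and $v(t)=\{t(1-t)\}_+^s/\Gamma(\alpha+1)$, so that $\int v=\tau_\alpha$. For compactly supported $g$ on $\mathbb R$ and large $m$, regard $g_m(t)=g(mt)$ as a function on $\mathbb T$.

**Lemma A5.** *Under Condition 2, the following hold as $m\to\infty$.*

*(a) $v_m\in\mathcal H$ and $(\int v_m)^2/\|v_m\|_{\mathcal H}^2\sim c\tau_\alpha m^{-\alpha-1}$.*

*(b) For each $\epsilon>0$ there is $g\in C_c^\infty(\mathbb R)$, equal to one on $[0,1]$, with $\mathrm{Var}\langle g_m,X\rangle\le(1+\epsilon)c\tau_\alpha m^{-\alpha-1}$ for all large $m$.*

*Proof.* Write $\mathcal Fu(\lambda)=\int u(t)e^{-\mathrm i\lambda t}dt$. Let $D^\alpha$ be the Fourier multiplier $|\lambda|^\alpha$, and put
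$$[u]_\pm^2=\frac1{2\pi}\int|\lambda|^{\pm\alpha}|\mathcal Fu(\lambda)|^2d\lambda.$$
We use the known facts (Getoor, 1961; Dyda et al., 2017)
$$D^\alpha v=1\ \text{ on }(0,1),\qquad|\mathcal Fv(\lambda)|\lesssim(1+|\lambda|)^{-s-1}.\tag{S.2}$$
To verify them, deform $[0,1]$ into two vertical half-lines. With $F(z)=\int_0^\infty e^{-y}y^s(y+z)^sdy/\Gamma(\alpha+1)$, this gives
$$|\lambda|^\alpha\mathcal Fv(\lambda)=\frac{F(-\mathrm i\lambda)-e^{-\mathrm i\lambda}F(\mathrm i\lambda)}{\mathrm i\lambda}=\mathcal F1_{[0,1]}(\lambda)-G(-\mathrm i\lambda)-e^{-\mathrm i\lambda}G(\mathrm i\lambda),$$
where $G(z)=\{F(z)-1\}/z$. The first equality yields the decay. The function $G$ is holomorphic and polynomially bounded in the right half-plane. Hence the last two terms are transforms of distributions supported in $(-\infty,0]$ and $[1,\infty)$, which proves the identity.

Contracting $v$ about $1/2$ and mollifying approximates it in $H^s(\mathbb R)$ by functions in $C_c^\infty(0,1)$. Testing (S.2) against these gives $[v]_+^2=\int v=\tau_\alpha$.

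(a) We have $\hat v_m(l)=m^{-1}\mathcal Fv(2\pi l/m)$. The function $|\lambda|^\alpha|\mathcal Fv|^2$ is continuous and $O(\lambda^{-2})$ at infinity, so its Riemann sums converge. Any fixed finite set of frequencies contributes only $O(m^{-2})$ to $\|v_m\|_{\mathcal H}^2$. Hence $\|v_m\|_{\mathcal H}^2\sim c^{-1}m^{\alpha-1}\tau_\alpha$. Since $\int v_m=\tau_\alpha/m$, the claim follows.

(b) For $b>1$, let $v^b(t)=b^\alpha v(1/2+(t-1/2)/b)$. Then $D^\alpha v^b=1$ on a neighborhood of $[0,1]$, and $[v^b]_+^2=b^{\alpha+1}\tau_\alpha$. Convolving with a narrow smooth probability density gives $\psi\in C_c^\infty$ with $D^\alpha\psi=1$ on $[0,1]$ and $[\psi]_+^2\le b^{\alpha+1}\tau_\alpha$.

It remains to make $D^\alpha\psi$ compactly supported. Let $N=\lceil s\rceil$. Since $s>1/2$, we have $N\le\alpha$ and $0\le2N-\alpha<2$. Define $f$ by $\mathcal Ff=|\lambda|^\alpha(\mathrm i\lambda)^{-N}\mathcal F\psi$. Then $f$ is real, lies in every Sobolev space $H^r(\mathbb R)$, and satisfies $f^{(N)}=D^\alpha\psi$.

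Let $\zeta$ be a smooth compactly supported cutoff equal to one near $[0,1]$, and put $g=(\zeta f)^{(N)}$. Then $g=1$ on $[0,1]$. As the cutoff is dilated, $\zeta f\to f$ in $H^1$, so
$$[g]_-^2=\frac1{2\pi}\int|\lambda|^{2N-\alpha}|\mathcal F(\zeta f)|^2\ \longrightarrow\ [\psi]_+^2.$$
Fix $b$ and $\zeta$ with $[g]_-^2<(1+\epsilon)\tau_\alpha$. Riemann sums now give
$$\mathrm{Var}\langle g_m,X\rangle=m^{-2}\sum_l\omega_l|\mathcal Fg(2\pi l/m)|^2\sim c\,m^{-\alpha-1}[g]_-^2.$$
Here any fixed finite set of frequencies contributes $O(m^{-2-2N})=o(m^{-\alpha-1})$. ∎

*Proof of Theorem 6(i).* Put $x=\sqrt{2\log(m/k)}$. Since $u_j\ge0$, we have $|\langle\beta,u_j\rangle|\ge a\int u_j$ for $j\in S_a$. By Lemma A5(a),
$$n(1-\gamma\Lambda)\langle\beta,u_j\rangle^2\ge\{1+o(1)\}(1-\gamma\Lambda^*)\mathcal R_nx^2.$$
Lemma A4(c) therefore applies with a fixed $\epsilon>0$. Uniformly over the class, the proportion of $j\in S_a$ with $W_j\ge x$ tends to one in probability.

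By Lemma A4(a) and (b),
$$\mathbb E|\{j:W_j\le-x\}|\le2m\bar\Phi(x)+2k\log(m/k)\,(k/m)^{\gamma/4}=o(k).$$
Since $|S_a|\ge k\to\infty$, inequality (4) holds at $t=x$ with probability tending to one. On that event, $\widehat S\supseteq\{j:W_j\ge x\}$. ∎

*Proof of Theorem 6(ii).* We plant one signal in each of $k$ blocks and use a change of measure, as in strong converses for list decoding.

*Step 1: the prior.* Choose $\epsilon,\eta>0$ with $(1+\epsilon)\limsup\mathcal R_n<1-3\eta$. Take $g$ from Lemma A5(b), supported in $[-L,L+1]$ for an integer $L$, and put $\ell=2L+1$. Form $k$ disjoint blocks, each consisting of $d=\lfloor m/(k\ell)\rfloor$ cells of $\ell$ consecutive windows.

Let $b_{ri}$ be the translate of $ag_m$ that is supported in cell $i$ of block $r$ and equals $a$ on its middle window. For $J\in[d]^k$, put $\beta_J=\sum_rb_{rJ_r}$. We draw $J$ uniformly.

By stationarity, $z=\mathrm{Var}\langle b_{ri},X\rangle$ does not depend on $r$ or $i$. Moreover,
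$$\mathrm{Var}\langle\beta_J,X\rangle\le k^2z\lesssim a^2k^2m^{-\alpha-1}\to0.$$
Set $\sigma^2=1-k^2z$. Each model has $|S_a|\ge k$ and $|S|\le\ell k$, so it belongs to $\mathcal B(a,k)$ for large $n$. Since $\log d\sim\log(m/k)$, we also have $nz/\sigma^2\le2(1-3\eta)\log d$ for large $n$.

*Step 2: one block.* Fix $r$ and the other coordinates of $J$. Let $\mathbb P_i$ be the law of the data when $J_r=i$, and let $\mathbb P_0$ be the law with the $r$th signal removed. Under $\mathbb P_i$,
$$\log\frac{d\mathbb P_i}{d\mathbb P_0}=\frac U2+\sqrt U\,Z,\qquad U=\frac{z\chi_n^2}{\sigma^2},$$
where $Z$ is standard normal and independent of $U$. With probability tending to one, $U\le2(1-2\eta)\log d$ and the log-likelihood ratio is at most $(1-\eta)\log d$. Therefore, uniformly over events $E$ and all indices,
$$\mathbb P_i(E)\le d^{1-\eta}\,\mathbb P_0(E)+o(1).$$
Let $E_i$ be the event that $\widehat S$ meets cell $i$ and contains at most $d^{\eta/2}$ windows of block $r$. At most $d^{\eta/2}$ of these events occur together, so
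$$d^{-1}\sum_i\mathbb P_i(E_i)\le d^{-\eta/2}+o(1)=o(1).\tag{S.3}$$

*Step 3: all blocks.* Let $H$ count the blocks in which $\widehat S$ meets the planted cell and contains at most $d^{\eta/2}$ windows. By (S.3), $\mathbb EH=o(k)$. At most $|\widehat S|d^{-\eta/2}$ blocks contain more selected windows than that. On the event $|\widehat S|\le kd^{\eta/4}$, it follows that
$$|\widehat S\cap S_a|/|S_a|\le\ell\,(H/k+d^{-\eta/4}),$$
and the right side has mean $o(1)$.

On the complementary event, the false discovery proportion is at least $1-\ell d^{-\eta/4}$. By FDR control, that event has probability at most $q+o(1)$. The power averaged over $J$ is thus at most $q+o(1)$. ∎

### A.8 Proof of Theorem 7

**Lemma A6.** *Split $[m]$ into classes $G_1,\dots,G_L$ with $L\ge2$. Suppose that, for each $r$, the conditional variance of $\langle\beta,X\rangle$ given $X$ on the windows in $G_r$ is at most $z$. Then every valid procedure satisfies*
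$$\mathbb P(\widehat S\ne\emptyset)\le\frac L{L-1}\Big(q+\frac{\sqrt{nz}}{2\sigma}\Big).$$

*Proof.* Let $z'>z$. By continuity of $X$, there is $\beta_r\in L_2$ that vanishes outside the windows in $G_r$ and satisfies $\mathrm{Var}\langle\beta-\beta_r,X\rangle\le z'$. Replace $\beta_r$ by the scalar multiple that minimizes this variance. Then $\mathrm{Var}\langle\beta_r,X\rangle\le\mathrm{Var}\langle\beta,X\rangle$, so $(\beta_r,\sigma)$ is a model (8).

The Kullback–Leibler divergence between the samples under $\beta$ and $\beta_r$ is at most $nz'/(2\sigma^2)$. Validity under $\beta_r$ and Pinsker's inequality give
$$\mathbb E_\beta\big[|\widehat S\setminus G_r|/(|\widehat S|\vee1)\big]\le q+\sqrt{nz'}/(2\sigma).$$
The left sides sum over $r$ to $(L-1)\mathbb P(\widehat S\ne\emptyset)$. Now let $z'\downarrow z$. ∎

*Proof of Theorem 7.* Below, $C$ denotes constants depending only on $\nu$.

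(i) Theorem 4(i) gives $\Lambda\le2$, so $1-\gamma\Lambda\ge1/2$. In Lemma A2 we have $\epsilon_r\le C2^{-r(1-\nu)}$. We can thus choose $r$ with $\epsilon_r<1/(2m)$ and $2^r\le Cm^{1/(1-\nu)}$. For small $c_1$,
$$\|h_r\|_{\mathcal H}^2\le\exp(Cm^{\nu/(1-\nu)})\le n^{1/2}.$$
Let $u_j$ be the normalized translate of $h_r$ centered in $I_j$. Then $|\langle\beta,u_j\rangle|\ge an^{-1/4}$ for $j\in S_a$.

Apply Lemma A4(b) and (c) with $x=n^{1/8}$ and $\epsilon=1$, and take a union bound over $j$. With probability tending to one, no $W_j$ is at most $-x$, and $W_j\ge x$ for all $j\in S_a$. Since $|S_a|\ge1/q$, inequality (4) then holds at $t=x$, and $S_a\subseteq\widehat S$.

(ii) Split the windows into two classes by the parity of $j$. The complement $O$ of the closure of either class consists of arcs of length at most $2/m$. Every $h\in\mathcal H(O)$ is smooth, and all its derivatives vanish at the endpoints of these arcs. Taylor's formula and Young's inequality give, for every $N\ge1$,
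$$\|h\|\le\frac{(2/m)^N}{N!}\|h^{(N)}\|\le\frac{(2/m)^N}{N!}\sup_{y>0}\big\{(2\pi y)^Ne^{-y^\nu/2}\big\}\|h\|_{\mathcal H}\le\Big(\frac{CN^{(1-\nu)/\nu}}m\Big)^N\|h\|_{\mathcal H}.$$
Taking $N=\lceil\log n\rceil$ and $c_2$ large gives $\|h\|\le\|h\|_{\mathcal H}/n$. By (1), Lemma A6 applies with $L=2$ and $z=\|\beta\|^2/n^2$.

(iii) By Lemma A1 and (1), the conditional variance of $\langle\beta,X\rangle$ given $X$ on any single window is zero. Apply Lemma A6 with $L=m$ and $z=0$. ∎
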